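\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof#1:\ }}
\newcommand{\remark}{\medskip\noindent{\bf Remark:\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Optimality in distribution of the Karhunen-Lo\`eve basis\\
for the largest projection}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The largest coefficient, in absolute value, of a centered Gaussian vector in
an orthonormal basis is stochastically largest when the basis is a
Karhunen-Lo\`eve basis. Equivalently, the Gaussian measure of a centered cube is
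smallest when its edges are parallel to the principal axes. We prove this,
determine the cases of equality, and find a minimizing orientation for every
centered box. The inequality strengthens a comparison of second moments due to
Mallat and Zeitouni, and contains Vaaler's cube slicing theorem as a limiting
case. The same argument compares the Laplace transforms of $\sum|X_i|^p$ for all
$p>0$.
\end{abstract}

\section{Introduction}
Mallat and Zeitouni \cite{MZ} conjectured that, for a centered Gaussian vector,
the Karhunen-Lo\`eve (K-L) basis retains more energy in its $M$ largest
projections, on average, than any other orthonormal basis. They proved this for
$M=1$. For general $M$, the reconstruction errors were compared up to a
universal factor by Litvak and Tikhomirov \cite{LT}, and the retained energies
up to a factor $1+O(M^{-1/2})$ by Gao, Ji and Liu \cite{GJL}.

All these results concern averages. Yet the proof for $M=1$ in \cite{MZ} has two
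steps, of which the first compares distributions and only the second is
restricted to convex averages. This suggests asking whether the conclusion
itself holds in distribution: is the largest K-L projection more likely to
exceed {\em every} level than the largest projection in any other basis?

We show that it is, although the second step of \cite{MZ} is false in
distribution. The answer was known when the nonzero eigenvalues of the
covariance are all equal, where it is a statement about sections of the cube
\cite{BGMN}. We have not found the general case in the literature. We do not
settle the conjecture of \cite{MZ} for general $M$.

\section{The results}
We keep the notation of \cite{MZ}. The vector $\bY=(Y_1,\ldots,Y_N)$ has
independent centered Gaussian coordinates, with variances
$\sigma_1\geq\ldots\geq\sigma_N\geq0$. The matrix $T$ is orthogonal, with
columns $u_1,\ldots,u_N$, and $\bX=T\bY$. Thus $\bX$ is an arbitrary centered
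Gaussian vector, and its covariance $\Sigma$ satisfies
$\Sigma u_j=\sigma_ju_j$. The letter $g$ stands for a standard Gaussian
variable.

\begin{theorem}
\label{thm-box}
For any $0<r_1\leq\ldots\leq r_N<\infty$,
\begin{equation}
\label{eq-box}
P(|X_i|\leq r_i \mbox{ for all } i)\ \geq\ \prod_{i=1}^N P(|Y_i|\leq r_i)\,.
\end{equation}
In particular, for every $r>0$,
\begin{equation}
\label{eq-max}
P(\max_i|X_i|>r)\ \leq\ P(\max_i|Y_i|>r)\,,
\end{equation}
and (\ref{eq-max}) is strict unless $\Sigma$ is diagonal.
\end{theorem}

In words, the measure of a centered box is minimized by aligning it with the
principal axes, with the shorter sides along the larger variances.

Integrating (\ref{eq-max}) gives $E\psi(\max|X_i|)\leq E\psi(\max|Y_i|)$ for
every nondecreasing $\psi\geq0$. The choice $\psi(x)=x^2$ is
\cite[Lemma 1]{MZ}. The proof given there passes through the vector
$\tilde\bX$ with independent coordinates and the same marginals as $\bX$.
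\v{S}id\'ak's inequality \cite{Sidak} shows that $\max|X_i|$ is stochastically
smaller than $\max|\tilde X_i|$, and the Marshall-Proschan inequality \cite{MP}
then compares $\tilde\bX$ with $\bY$, provided $\psi(\sqrt{\,\cdot\,})$ is
convex. This route cannot give (\ref{eq-max}). Indeed, if $N=2$,
$\sigma=(1,0)$ and $T$ is the rotation by $\pi/4$, then as $r\to0$,
$$P(\max|\tilde X_i|\leq r)=O(r^2)\,,\qquad
P(\max|Y_i|\leq r)\sim r\sqrt{2/\pi}\,.$$
Decoupling therefore loses too much.

Our proof keeps the eigenvectors fixed and moves the eigenvalues. We raise the
smallest ones until the covariance is a multiple of the identity, where the
basis is irrelevant, and we show that the ratio of the two sides of
(\ref{eq-box}) can only decrease along the way. The same deformation treats
other measures of sparsity. Write $\|x\|_p^p=\sum|x_i|^p$.

\begin{theorem}
\label{thm-lp}
For every $s>0$,
\begin{eqnarray*}
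Ee^{-s\|\bX\|_p^p}&\geq&Ee^{-s\|\bY\|_p^p}\qquad\mbox{if } 2\leq p<\infty\,,\\
Ee^{-s\|\bX\|_p^p}&\leq&Ee^{-s\|\bY\|_p^p}\qquad\mbox{if } 0<p\leq2\,.
\end{eqnarray*}
\end{theorem}

Section 5 complements Theorem \ref{thm-box} by determining which of the other
order statistics can be compared in distribution.

\section{The case of one coordinate}
Let $h$ be either the indicator of an interval $[-r,r]$ or the function
$e^{-s|x|^p}$. For $t>0$ and $w\in\R$, set
$$F(t,w)=Eh(w+\sqrt t\,g)\,,\qquad V(t,w)=-\log F(t,w)\,,\qquad
c(t)=V''(t,0)\,,$$
where primes denote derivatives in $w$. Since $F$ is even in $w$ and solves the
heat equation,
\begin{equation}
\label{eq-heat}
\frac{d}{dt}\log F(t,0)=-\frac12\,c(t)\,.
\end{equation}
We need to know that the curvature of $V$ is extremal at the origin. Parts (a)
and (b) below are single-site cases of the GHS inequality, see Ellis, Monroe and
Newman \cite{EMN}. We include a proof.

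\begin{lemma}
\label{lem-1d}
Fix $t>0$.
\begin{itemize}
\item[(a)] If $h=1_{[-r,r]}$, then $0<c(t)<V''(t,w)\leq1/t$ for all $w\neq0$,
and $c(t)$ is a decreasing function of $r$.
\item[(b)] If $h=e^{-s|x|^p}$ with $p\geq2$, then
$0<c(t)\leq V''(t,w)\leq1/t$ for all $w$.
\item[(c)] If $h=e^{-s|x|^p}$ with $0<p\leq2$, then $V''(t,w)\leq c(t)$ for
all $w$.
\end{itemize}
\end{lemma}

\proofof{}
Let $\rho_w$ be the probability density proportional to
$h(x)e^{-(x-w)^2/2t}$. Differentiating, we get
$$V''(t,w)=\frac1t-\frac{\Var(\rho_w)}{t^2}\,,\qquad
V'''(t,w)=-\frac{\kappa(w)}{t^3}\,,$$
where $\kappa(w)$ is the third central moment of $\rho_w$. In particular
$V''\leq1/t$. As $h$ is a nonconstant, nonincreasing function of $|x|$, we have
$\Var(\rho_0)<t$, that is $c(t)>0$. For the indicator,
$\Var(\rho_0)=E(tg^2\mid tg^2\leq r^2)$ increases with $r$, so $c(t)$ decreases.

For (a) and (b), it remains by symmetry to find the sign of $\kappa(w)$ for
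$w>0$. The mean $m$ of $\rho_w$ is then positive. Put
$\delta(y)=\rho_w(m+y)-\rho_w(m-y)$ for $y\geq0$. Then
$\int_0^\infty y\delta(y)\,dy=0$, and so for any $y_0\geq0$,
\begin{equation}
\label{eq-skew}
\kappa(w)=\int_0^\infty y\,(y^2-y_0^2)\,\delta(y)\,dy\,.
\end{equation}

In case (a), $\delta$ has constant sign on $(0,r-m)$, is negative on
$(r-m,r+m)$, and vanishes beyond $r+m$. Since $\int y\delta=0$, the first sign
is positive. Taking $y_0=r-m$ in (\ref{eq-skew}) gives $\kappa(w)<0$.

In case (b),
$$\log\frac{\rho_w(m+y)}{\rho_w(m-y)}
=\frac{2(w-m)y}{t}-s\left(|m+y|^p-|m-y|^p\right).$$
This function vanishes at $y=0$, and it is concave on $[0,\infty)$ because
$|m+y|^{p-2}\geq|m-y|^{p-2}$. Hence either $\delta$ has constant sign, and then
$\delta\equiv0$, or there is a $y_0$ with $\delta\geq0$ on $(0,y_0)$ and
$\delta\leq0$ on $(y_0,\infty)$. In both cases (\ref{eq-skew}) gives
$\kappa(w)\leq0$.

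In case (c), Bernstein's theorem gives $h(x)=\int e^{-ax^2}\mu(da)$ for a
probability measure $\mu$ on $[0,\infty)$. Therefore
$$F(t,w)=\int(1+2at)^{-1/2}\exp\Big(-\frac{aw^2}{1+2at}\Big)\,\mu(da)$$
is a log-convex function of $w^2$. Thus $V(t,w)=v(w^2)$ with $v$ smooth and
concave, and $V''=2v'(w^2)+4w^2v''(w^2)\leq2v'(0)=c(t)$.
\qed

\section{The case of $N$ coordinates}
Let $h_1,\ldots,h_N$ be functions as in Section 3, let $F_i,V_i,c_i$ be the
associated quantities, and put $H(x)=\prod h_i(x_i)$. Both theorems compare
$EH(\bX)$ with $EH(\bY)$. We may assume $\sigma_1>0$.

For $t>0$, let $\bX_t$ be a centered Gaussian vector with covariance
$$\Sigma_t=\sum_{j=1}^N\max(\sigma_j,t)\,u_ju_j^T\,,$$
and define
$$Z(t)=EH(\bX_t)\,,\qquad Z_0(t)=\prod_{i=1}^NF_i(\max(\sigma_i,t),0)\,.$$
These functions are positive and continuous. Since $\Sigma_{\sigma_1}=\sigma_1I$,
and since $H$ is bounded and almost surely continuous at $\bX$ and at $\bY$,
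\begin{equation}
\label{eq-ends}
\frac{Z(\sigma_1)}{Z_0(\sigma_1)}=1\,,\qquad
\lim_{t\to0}\frac{Z(t)}{Z_0(t)}=\frac{EH(\bX)}{EH(\bY)}\,.
\end{equation}
Both $Z$ and $Z_0$ are constant for $t<\sigma_N$. It thus suffices to compare
their logarithmic derivatives on each interval $\sigma_{n+1}<t<\sigma_n$,
$1\leq n<N$.

Fix such a $t$. By (\ref{eq-heat}),
\begin{equation}
\label{eq-Z0}
2\,\frac{d}{dt}\log Z_0(t)=-\sum_{i>n}c_i(t)\,.
\end{equation}
Let $L$ be the span of $u_1,\ldots,u_n$, and let $\Pi$ be the orthogonal
projection onto $L$. We can write $\bX_t=W+\sqrt t\,G$, where $G$ is standard
Gaussian in $\R^N$, and $W$ is an independent centered Gaussian vector with
covariance $\Sigma_t-tI$. The vector $W$ lies in $L$ and is nondegenerate there.
For $w\in\R^N$, set
$${\cal V}(w)=\sum_{i=1}^NV_i(t,w_i)\,,\qquad
D(w)=\nabla^2{\cal V}(w)=\diag\big(V_i''(t,w_i)\big)\,.$$
Integrating out $G$ gives $EH(\bX_t+z)=Ee^{-{\cal V}(W+z)}$ for $z\in\R^N$, and
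the function $e^{-{\cal V}}$ has bounded derivatives of all orders. Since
$d\Sigma_t/dt=\sum_{j>n}u_ju_j^T$, the heat equation gives
$$2\,\frac{d}{dt}Z(t)=\sum_{j>n}\partial_{u_j}^2\,EH(\bX_t+z)\Big|_{z=0}\,.$$
In terms of the probability measure
$\nu(dw)=Z(t)^{-1}e^{-{\cal V}(w)}P(W\in dw)$ on $L$, this reads
\begin{equation}
\label{eq-Z}
2\,\frac{d}{dt}\log Z(t)
=\sum_{j>n}\int\Big[(\partial_{u_j}{\cal V})^2
-\langle Du_j,u_j\rangle\Big]\,d\nu\,.
\end{equation}

For Theorem \ref{thm-box} we need an upper bound on (\ref{eq-Z}), and the
obstacle is the square. It is controlled by the variance inequality of Brascamp
and Lieb \cite[Theorem 4.1]{BL}: if $\nu=e^{-U}dw$ is a probability measure on a
Euclidean space, with $U$ of class $C^2$ and $\nabla^2U$ positive definite, then
for $\varphi\in C^1\cap L^2(\nu)$,
\begin{equation}
\label{eq-BL}
\Var_\nu(\varphi)\leq
\int\langle(\nabla^2U)^{-1}\nabla\varphi,\nabla\varphi\rangle\,d\nu\,.
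\end{equation}
For a positive definite $N\times N$ matrix $A$ and $z\in L^\perp$, put
$$q_A(z)=\min_{y\in L}\,\langle A(z+y),z+y\rangle\,.$$

\begin{lemma}
\label{lem-key}
Suppose that each $h_i$ is as in part (a) or (b) of Lemma \ref{lem-1d}, and that
$c_1(t)\geq\ldots\geq c_N(t)$. Then
\begin{equation}
\label{eq-key}
2\,\frac{d}{dt}\log Z(t)\ \leq\ -\sum_{j>n}\int q_{D(w)}(u_j)\,\nu(dw)
\ \leq\ -\sum_{i>n}c_i(t)\,.
\end{equation}
\end{lemma}

\proofof{}
Let $C=\diag(c_i(t))$. By Lemma \ref{lem-1d}, $0<C\leq D(w)\leq t^{-1}I$ for all
$w$. Write $D_L$ for the restriction of $\Pi D$ to $L$. The density of $\nu$ on
$L$ is $e^{-U}$, where $U$ is the sum of ${\cal V}$, a positive definite
quadratic form, and a constant. Hence $\nabla^2U\geq D_L>0$.

Fix $z\in L^\perp$, and let $\varphi$ be the restriction of $\partial_z{\cal V}$
to $L$. It is Lipschitz, with gradient $\Pi Dz$. It is also odd, while $\nu$ is
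even, so it has mean zero. By (\ref{eq-BL}),
$$\int\Big[\varphi^2-\langle Dz,z\rangle\Big]d\nu\ \leq\
\int\Big[\langle D_L^{-1}\Pi Dz,\Pi Dz\rangle-\langle Dz,z\rangle\Big]d\nu
\ =\ -\int q_D(z)\,d\nu\,,$$
where the last step is obtained by completing the square in the definition of
$q_D$. Together with (\ref{eq-Z}), this proves the first inequality in
(\ref{eq-key}).

For the second, note that $q_D\geq q_C$. The form $q_C$ is a Schur complement:
$q_C(z)=\langle B^{-1}z,z\rangle$, where $B$ is the compression of $C^{-1}$ to
$L^\perp$. By Cauchy's interlacing theorem, the $k$-th largest eigenvalue of $B$
is at most the $k$-th largest eigenvalue of $C^{-1}$, which is
$1/c_{N+1-k}(t)$. Therefore
$$\sum_{j>n}q_C(u_j)={\rm tr}\,B^{-1}\geq c_{n+1}(t)+\ldots+c_N(t)\,,$$
as claimed.
\qed

\proofof{ of Theorem \ref{thm-box}}
Take $h_i=1_{[-r_i,r_i]}$. By Lemma \ref{lem-1d}(a),
$c_1(t)\geq\ldots\geq c_N(t)$ for every $t$. Lemma \ref{lem-key} and
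(\ref{eq-Z0}) show that $Z/Z_0$ is nonincreasing on $(0,\sigma_1]$, and
(\ref{eq-box}) follows from (\ref{eq-ends}).

Now let all the $r_i$ equal $r$, so that all the $c_i(t)$ equal some $c$, and
suppose that $\Sigma$ is not diagonal. Since
$$\Sigma=\sigma_NI+\sum_{n<N}(\sigma_n-\sigma_{n+1})\sum_{j\leq n}u_ju_j^T\,,$$
there is an $n<N$ with $\sigma_n>\sigma_{n+1}$ for which $\Pi$ is not diagonal.
Some diagonal entry of this projection then satisfies $0<\Pi_{ii}<1$. Let
$t\in(\sigma_{n+1},\sigma_n)$. As $\Pi_{ii}>0$, we have $w_i\neq0$ for
$\nu$-almost every $w$, and so $D_{ii}(w)>c$ by Lemma \ref{lem-1d}(a). As
$\Pi_{ii}<1$, there is a $j>n$ with $(u_j)_i\neq0$. For every $y\in L$,
$$\langle D(u_j+y),u_j+y\rangle\ \geq\
c\,(1+|y|^2)+(D_{ii}-c)\big((u_j)_i+y_i\big)^2\ >\ c\,.$$
Thus $q_D(u_j)>c$ almost everywhere, while $q_D(u_k)\geq c$ for the other $k>n$.
The second inequality in (\ref{eq-key}) is therefore strict throughout
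$(\sigma_{n+1},\sigma_n)$, and so is (\ref{eq-max}).
\qed

\proofof{ of Theorem \ref{thm-lp}}
Take $h_i(x)=e^{-s|x|^p}$ for all $i$, so that the $c_i(t)$ have a common value
$c(t)$. If $p\geq2$, Lemma \ref{lem-key} shows that $Z/Z_0$ is nonincreasing. If
$p\leq2$, drop the square in (\ref{eq-Z}) and use Lemma \ref{lem-1d}(c). This
gives $2\frac{d}{dt}\log Z\geq-(N-n)c(t)$, so $Z/Z_0$ is nondecreasing by
(\ref{eq-Z0}). In both cases we conclude by (\ref{eq-ends}).
\qed

\remark
Let $\sigma_1=\ldots=\sigma_n=\sigma$, with the other eigenvalues zero, so that
$\bX$ is isotropic on an arbitrary $n$-dimensional subspace $L$. In this case
(\ref{eq-max}) and the inequalities of Theorem \ref{thm-lp} are known; see
Meyer and Pajor \cite{MeP} and Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}.
Multiplying by $(2\pi\sigma)^{n/2}$ and letting $\sigma\to\infty$, one obtains
from (\ref{eq-box}) Vaaler's theorem \cite{Vaaler},
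${\rm vol}_n(L\cap[-1,1]^N)\geq2^n$, and from Theorem \ref{thm-lp} the
Meyer-Pajor theorem on sections of $\ell_p$ balls.

More generally, the normalizing constant of a Gaussian density depends only on
the spectrum. Hence Theorem \ref{thm-box} and continuity give, for every
positive semidefinite matrix $A$ with eigenvalues $\lambda_1,\ldots,\lambda_N$,
$$\int_{[-1,1]^N}e^{-\langle Ax,x\rangle}\,dx\ \geq\
\prod_{i=1}^N\int_{-1}^1e^{-\lambda_ix^2}\,dx\,.$$
Quadratic forms of rank one were studied in this connection by Barthe and
Koldobsky \cite{BK}.

\remark
Theorem \ref{thm-box} is convenient when the spectrum is known. For example, let
$(X_i)$ be a centered stationary Gaussian sequence with
$EX_jX_k=\frac1{2\pi}\int_{-\pi}^\pi e^{i(j-k)\theta}f(\theta)\,d\theta$, where
$f$ is bounded. The function $\sigma\mapsto\log P(\sigma g^2\leq r^2)$ is
continuous on $[0,\infty)$. So Szeg\H{o}'s theorem on the eigenvalues of
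Toeplitz matrices \cite{GS} and (\ref{eq-max}) give, for every $r>0$,
$$\liminf_{N\to\infty}\frac1N\log P\big(\max_{i\leq N}|X_i|\leq r\big)\ \geq\
\frac1{2\pi}\int_{-\pi}^{\pi}\log P\big(f(\theta)g^2\leq r^2\big)\,d\theta\,.$$

\section{The other projections}
Write $X^*_1\geq\ldots\geq X^*_N$ for the ordered values of the $|X_i|$, and
similarly for $\bY$. Theorem \ref{thm-box} says that $X_1^*$ is stochastically
smaller than $Y_1^*$. The only other order statistic that can always be
compared is the last one, for which the argument is elementary.

\begin{proposition}
\label{prop-other}
(a) For every $r>0$, $P(X_N^*>r)\geq P(Y_N^*>r)$.

\noindent
(b) If $1<k<N$, each of the inequalities $P(X_k^*>r)\leq P(Y_k^*>r)$ and
$P(X_k^*>r)\geq P(Y_k^*>r)$ fails for some choice of $\sigma$, $T$ and $r$.
\end{proposition}

\proofof{}
(a) We may assume $\sigma_N>0$. Let $d_i$ be the conditional variance of $X_i$
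given $X_1,\ldots,X_{i-1}$, and put $\Psi(x)=\log P(e^xg^2>r^2)$. Shifting a
centered Gaussian variable only increases its probability of leaving $[-r,r]$.
Successive conditioning therefore gives
$$\log P(X_N^*>r)\geq\sum_i\Psi(\log d_i)\,.$$
The triangular Cholesky factor of $\Sigma$ has eigenvalues $\sqrt{d_i}$ and
singular values $\sqrt{\sigma_i}$. By Weyl's inequalities \cite{Weyl}, the
vector $(\log d_i)$ is majorized by $(\log\sigma_i)$. The function $\Psi$ is
concave, since $\log g^2$ has a log-concave density. Hence
$\sum\Psi(\log d_i)\geq\sum\Psi(\log\sigma_i)=\log P(Y_N^*>r)$.

(b) If $\sigma=(1,0,\ldots,0)$ and $u_1$ has no zero entry, then $Y_k^*=0<X_k^*$
almost surely, so the first inequality fails.

Next, take $\sigma=(1,\ldots,1,0)$ and $u_N$ proportional to
$(1,2,4,\ldots,2^{N-1})$. Then $\bX$ is standard Gaussian on $u_N^\perp$. Let
$R$ be the least Euclidean norm of a vector in $u_N^\perp$ having at least $k$
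entries of modulus at least $1$. No signed sum of $k$ distinct entries of $u_N$
vanishes, so $R^2>k$. As $r\to\infty$,
$$P(X_k^*>r)\leq P(\|\bX\|_2\geq Rr)=e^{-R^2r^2/2+o(r^2)}\,,$$
whereas $P(Y_k^*>r)\geq P(|g|>r)^k=e^{-kr^2/2+o(r^2)}$. So the second inequality
fails for large $r$.
\qed

\remark
Van Handel's example in \cite{MZ} shows that part (a) becomes false if $\bY$ is
replaced by $\tilde\bX$. At both ends, then, the direct comparison with $\bY$
holds in distribution, while one of the two steps through $\tilde\bX$ does not.
For recent work on extreme order statistics when the variances, rather than the
eigenvalues, are prescribed, see \cite{Kunisky,Mulgund}.

\remark
Let $\phi_M({\bf x})$ be the sum of the $M$ largest $x_i^2$.
Theorem \ref{thm-box} says that $\phi_1(\bX)$ is stochastically smaller than
$\phi_1(\bY)$. This concerns the retained energy; we make no claim about the
distribution of the one-term error $\|\bX\|_2^2-\phi_1(\bX)$. Is $\phi_M(\bX)$
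stochastically smaller than $\phi_M(\bY)$ for every $M$? A positive answer would
imply the conjecture of \cite{MZ}, and Proposition \ref{prop-other}(b) does not
rule it out. The sublevel sets of $\phi_M$ are convex, but for $M>1$ they are
not products, and we do not know what should replace (\ref{eq-Z0}).

\end{document}
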